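# Residual Timed Automata: The Cost of One Missing Reset

Claude

*Autonomous unpublished manuscript*

An, Zhan, Zhan and Zhang learn nondeterministic real-time automata by passing to residual automata, and they ask for an adaptation to nondeterministic one-clock timed automata. We determine what this passage costs once clock resets become optional. Throughout, automata read finite words, use integer constants and have no silent transitions.

First, we prove that every one-clock automaton can be effectively converted into a residual timed automaton with several clocks. A hyper-Ackermannian number of clocks suffices, and no multiply recursive bound holds. Second, an Ackermannian number of clocks is already necessary for automata with one action in which exactly one transition omits the reset. Third, for every fixed $c\ge1$, it is undecidable whether a one-clock automaton has an equivalent residual automaton with $c$ clocks. Finally, if an algorithm learns residual one-clock automata using only hypotheses from that class, then its number of queries is not bounded by any computable function of the size of the target.

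CCS Concepts: • **Theory of computation** → **Timed and hybrid models**; *Active learning.*

Additional Key Words and Phrases: real-time automata, one-clock timed automata, residual automata, lower bounds, undecidability

## 1 INTRODUCTION

In Angluin's framework [4], a learner identifies a language $\mathcal L$ through membership and equivalence queries. Its observation table approximates the residuals $\omega^{-1}\mathcal L$, and its hypotheses use these residuals as states. The natural nondeterministic targets are therefore the residual automata [10], in which every state recognizes a residual. The algorithm NL\* [6] learns them for regular languages.

An et al. [3] carried this method over to nondeterministic real-time automata (NRTAs), whose single clock is reset by every transition. They showed that each real-time language has a canonical residual real-time automaton, and they gave two algorithms that learn it. Passing from an NRTA to this automaton costs no additional clock and at most exponentially many locations. Their closing section proposes to adapt the method to nondeterministic one-clock automata, where a transition may keep the clock running.

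Such an adaptation needs a residual automaton to aim at. The existence proof in [3] goes through determinization, which is impossible for one-clock automata in general [1]. We ask whether a residual automaton exists nonetheless, how large it must be, and whether a learner can find it. Our results are the following.

- Every one-clock automaton has an equivalent residual timed automaton, which can be computed (Theorem 3.3). The number of clocks needed is at most hyper-Ackermannian, and it has no multiply recursive bound (Theorem 3.4).
- There are one-action automata with $O(n^2)$ locations that are NRTAs except for one non-resetting self-loop, and whose equivalent residual automata all need at least $\mathrm{Ack}_n(n)/(4n+5)$ clocks (Theorem 4.6).
- For every fixed $c\ge1$, it is undecidable whether a one-clock automaton has an equivalent residual automaton with $c$ clocks (Theorem 5.2).
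- Residual one-clock automata can be learned with hypotheses from the same class, but not within a number of queries bounded by a computable function of the target's size (Theorem 6.2).

*Related work.* The closest work is by Moerman and Sammartino [16], who developed residual register automata. They exhibited nondeterministic languages with no residual automaton, and they proved residuality undecidable, in a class where equivalence is already undecidable. We borrow their anchors, which are words leading to a single state. In contrast, equivalence of one-clock automata is decidable [17], and we show that their languages always have residual automata.

Clemente, Lasota and Piórkowski [8] proved that determinizability of one-clock automata is decidable when the number of clocks of the deterministic automaton is fixed, and undecidable otherwise. For residuality the pattern is reversed: the fixed case is undecidable, and in the unrestricted case the answer is always positive. Like them, we use automorphisms of time and unreliable counter machines.

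Our existence proof uses the word encoding and well-quasi-order of Ouaknine and Worrell [17]. The lower bounds use the classical idea of copying events after a fixed delay [1, 13], together with counters subject to incrementing errors [9]. Our two counter programs adapt Schnoebelen's weak Ackermann computation [19] and Mayr's budget technique [14].

Other work on active learning treats deterministic one-clock automata [2, 11, 21], deterministic timed automata [20], and alternating real-time automata [12]. We know of no earlier existence theorem or clock lower bound for residual automata of nondeterministic one-clock languages.

*Organization.* Section 2 fixes notation. Section 3 proves the existence theorem and its matching lower bound. Section 4 treats a single missing reset, and Section 5 a fixed number of clocks. Section 6 draws the consequences for learning, and Section 7 discusses their scope.

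## 2 PRELIMINARIES

A *timed word* is a finite sequence $\omega=(\sigma_1,\tau_1)\cdots(\sigma_n,\tau_n)$ of actions $\sigma_i\in\Sigma$ and delays $\tau_i\in\mathbb R_{\ge0}$. The *time* of its $i$-th event is $\tau_1+\dots+\tau_i$. Its *duration* is the sum of all its delays.

A *timed automaton* [1] has finitely many locations, clocks and transitions, and sets of initial and accepting locations. A transition reads an action, tests a guard and resets some clocks. A guard is a conjunction of comparisons of clocks, or differences of clocks, with integers. All clocks start at zero. Automata are nondeterministic unless stated otherwise, and $|\mathcal A|$ is the length of the description of $\mathcal A$, with constants in unary.

For one clock, we write $q\xrightarrow{\sigma,I}q'$ for a transition whose guard is the interval $I$. An omitted guard is $[0,\infty)$. **Transitions reset the clock unless we say otherwise.** An NRTA is a one-clock automaton in which every transition resets the clock.

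A *configuration* $\gamma$ is a location together with a clock valuation, and $\mathcal L(\gamma)$ is the language accepted from it. For a set $X$ of configurations, $\mathcal L(X)$ is the union of their languages. Let $X_{\mathcal A}(\omega)$, or just $X(\omega)$, be the finite set of configurations reached by $\omega$. The *residual* $\omega^{-1}\mathcal L$ is $\{\omega'\mid\omega\omega'\in\mathcal L\}$. Thus

$$\omega^{-1}\mathcal L(\mathcal A)=\mathcal L(X_{\mathcal A}(\omega)).\tag{1}$$

*Definition 2.1 (Residual timed automata).* A timed automaton $\mathcal H$ is *residual* if every reachable configuration $\gamma$ has a *characterizing word* $\omega$, that is, a word with $\mathcal L(\gamma)=\omega^{-1}\mathcal L(\mathcal H)$. We write $\mathrm{rc}(\mathcal L)$ for the least number of clocks of a residual timed automaton recognizing $\mathcal L$.

For NRTAs without unreachable locations, this is the definition of [3]. Every deterministic timed automaton is residual. Our clock lower bounds rest on the next lemma, in which $\Theta_\sigma(\mathcal K)=\{\tau\mid(\sigma,\tau)\in\mathcal K\}$.

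**Lemma 2.2.** *Let $\mathcal H$ be a residual timed automaton with $c$ clocks that recognizes $\mathcal L$.*

1. *Every residual of $\mathcal L$ is a finite union of residuals, each of which is the language of a reachable configuration of $\mathcal H$.*
2. *If $\gamma$ is a configuration and $\Theta_\sigma(\mathcal L(\gamma))$ is finite, then its elements have at most $c$ different fractional parts.*

*Proof.* The first claim follows from (1). For the second, let $\nu$ be the valuation of $\gamma$ and let $(\sigma,\tau)\in\mathcal L(\gamma)$. If $\nu(y)+\tau$ were a non-integer for every clock $y$, the accepting transition would remain enabled for all slightly larger delays. This contradicts finiteness. Hence $\tau\equiv-\nu(y)\pmod 1$ for some clock $y$. □

*Example 2.3.* Let $\mathcal L$ consist of the words $(a,\tau_1)(a,\tau_2)$ with $0<\tau_1<1$ and $\tau_2\in\{1,1-\tau_1\}$. A one-clock automaton recognizes it by guessing whether to reset at the first event. The residual $\{(a,1),(a,\frac12)\}$ properly contains no nonempty residual, so Lemma 2.2 gives $\mathrm{rc}(\mathcal L)\ge2$. A deterministic two-clock automaton shows that equality holds.

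We use the fast-growing hierarchy as in [18]. The levels below $\omega^\omega$ form the *multiply recursive* functions, which include Ackermann's function. Level $\omega^\omega$ is called *hyper-Ackermannian*. We need three known facts.

- **(F1)** Equivalence of one-clock automata is decidable [17].
- **(F2)** Universality of one-clock automata is not decidable in multiply recursive time [7, 13]; see also [18, Section 6].
- **(F3)** Let $\Gamma$ be a finite alphabet. Consider sequences $w_0,w_1,\ldots\in\Gamma^*$ in which $|w_i|\le i+1$ and no word is a subsequence of a later one. Their number of terms has a finite maximum $\ell(\Gamma)$, which is computable and at most hyper-Ackermannian in $|\Gamma|$ [18, Sections 2 and 5].

## 3 RESIDUAL AUTOMATA FOR ONE-CLOCK LANGUAGES

Fix a one-clock automaton $\mathcal A$ with locations $Q$, initial locations $Q_0$ and largest constant $\kappa$. In this section, all clock values of $\mathcal A$ above $\kappa$ are identified with one value $\infty$.

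### 3.1 Existence

We show that every set $X(\omega)$ is a union of sets reached by words of bounded length. A residual automaton can then store one such set at a time.

A *warp* is an increasing bijection $\phi$ of $\mathbb R_{\ge0}$ with $\phi(t+1)=\phi(t)+1$. It fixes the integers. It acts on configurations through their clock values, with $\phi(\infty)=\infty$. The differences $s-t$ and $\phi(s)-\phi(t)$ compare in the same way with every integer.

**Lemma 3.1.** *For every word $\omega$ and warp $\phi$, there is a word $\omega'$ of the same length with $X(\omega')=\phi(X(\omega))$.*

*Proof.* Let $\omega$ have delays $\tau_1,\dots,\tau_n$, and put $s_i=\tau_{i+1}+\dots+\tau_n$. Give $\omega'$ the same actions and the delays $\phi(s_{i-1})-\phi(s_i)$. Along a sequence of transitions reading $\omega$, the value tested at step $j$ is $s_i-s_j$, where $i$ is the last earlier resetting step, or $0$ if there is none. On $\omega'$ the value is $\phi(s_i)-\phi(s_j)$. The same sequences are therefore runs on both words, and a final value $s_i$ becomes $\phi(s_i)$. □

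Let $X$ be a finite set of configurations and let $\gamma\in X$. Describe each element of $X$ by its location, the integer part of its value (or $\infty$), and a bit saying whether it is $\gamma$. The *code* of $(X,\gamma)$ is the word $W_0W_1\cdots W_m$ defined as follows.

- $W_0$ is the set of descriptions of the elements with integer or infinite value.
- For $i\ge1$, $W_i$ is the set of descriptions of the elements having the $i$-th smallest nonzero fractional part.

We take $W_0$ from a separate copy of the set of possible letters. This gives an alphabet $\Gamma$ of size $2^{O(|Q|(\kappa+1))}$. Put $\ell=\ell(\Gamma)$.

If the code of $(X,\gamma)$ is a subsequence of the code of $(X',\gamma')$, then some warp satisfies $\phi(X)\subseteq X'$ and $\phi(\gamma)=\gamma'$. Indeed, it suffices to send each fractional part to that of the matching letter.

**Lemma 3.2.** *For every $\omega$ and $\gamma\in X(\omega)$, there is a word $\omega'$ with $|\omega'|<\ell$ and $\gamma\in X(\omega')\subseteq X(\omega)$.*

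*Proof.* Take a shortest $\omega'$ with $\gamma\in X(\omega')\subseteq X(\omega)$, and let $n$ be its length. Let $\gamma_0,\dots,\gamma_n=\gamma$ be a run on it, and let $X_i$ be the set reached by its first $i$ events. The code of $(X_i,\gamma_i)$ has length at most $i+1$.

Suppose that this code is a subsequence of the code of $(X_j,\gamma_j)$ for some $j>i$. By Lemma 3.1, a word of length $i$ reaches a subset of $X_j$ containing $\gamma_j$. Appending the last $n-j$ events of $\omega'$ gives a shorter word that reaches a subset of $X_n$ containing $\gamma$. This contradicts minimality. Hence $n+1\le\ell$ by (F3). □

**Theorem 3.3 (Existence).** *From a one-clock automaton $\mathcal A$ one can compute an equivalent residual timed automaton with $\ell$ clocks. In particular, $\mathrm{rc}(\mathcal L(\mathcal A))$ is at most hyper-Ackermannian in $|\mathcal A|$.*

*Proof.* Call a set *short* if it equals $X(\omega)$ for some $\omega$ with $|\omega|<\ell$. A short set has at most $\ell$ different clock values, and warps preserve shortness. By the proof of Lemma 3.1, every short set is reached, up to a warp, by a word of length below $\ell$ whose delays are multiples of $1/\ell$. Delays above $\kappa$ can be replaced by $\kappa+1$. So the short sets can be listed up to warps.

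The automaton $\mathcal H$ has clocks $y_1,\dots,y_\ell$, and its locations are the sets $Y\subseteq Q\times\{1,\dots,\ell\}$. A configuration $(Y,\nu)$ represents

$$[Y]_\nu=\{(q,\nu(y_i))\mid(q,i)\in Y\}.$$

The initial location is $Q_0\times\{1\}$. A location is accepting if it mentions an accepting location of $\mathcal A$.

Let $\rho$ be a clock region [1] for the constant $\kappa$, and let $\lambda$ be a set of clocks. Include a $\sigma$-transition from $Y$ to $Z$ with guard $\rho$ and reset set $\lambda$ if, for $\nu\in\rho$,

- the set $[Z]_{\nu[\lambda:=0]}$ is short, and
- it is contained in the set that $\mathcal A$ reaches from $[Y]_\nu$ on $(\sigma,0)$.

Two valuations in one region differ by a warp once values above $\kappa$ are identified. These conditions are therefore independent of the choice of $\nu$, and they are decidable.

Every reachable configuration represents a short set. Let $[Y]_\nu$ be short, and let $X'$ be the set that $\mathcal A$ reaches from it on $(\sigma,\tau)$. We claim that the successors of $(Y,\nu)$ represent exactly the short subsets of $X'$. By construction they represent nothing else.

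Conversely, take a short subset of $X'$. Each of its nonzero values is held by a clock in $\nu+\tau$, so select one clock for each. If the value $0$ also occurs, at most $\ell-1$ clocks have been selected, and another one can be reset. This proves the claim.

Since $X'$ is reached by a word, Lemma 3.2 shows that it is the union of its short subsets. Induction on the length of the input now gives $\mathcal L(Y,\nu)=\mathcal L([Y]_\nu)$ whenever $[Y]_\nu$ is short. Thus $\mathcal H$ is equivalent to $\mathcal A$, and it is residual by (1). □

Guards on clock differences can be removed by storing their truth values in the location [5]. This preserves the clocks and the languages of reachable configurations.

### 3.2 A matching lower bound

**Theorem 3.4 (Optimality).** *There is no multiply recursive function $G$ with $\mathrm{rc}(\mathcal L(\mathcal A))\le G(|\mathcal A|)$ for all one-clock automata $\mathcal A$.*

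*Proof.* Suppose that $G$ exists. Given $\mathcal A$, we decide its universality. Take new actions $\circ,b,d,e$ and form $\mathcal A'$ as follows.

- Add a non-resetting $\circ$-loop to every location of $\mathcal A$.
- Add locations $u,p,\top,f$. Make $u$ an additional initial location and $f$ the only accepting one.
- For every $\sigma\in\Sigma\cup\{\circ\}$, add $u\xrightarrow{\sigma}u$, $u\xrightarrow{\sigma}p$, $p\xrightarrow{\sigma,(1,\infty)}\top$, $\top\xrightarrow{\sigma}\top$, and the non-resetting loop $p\xrightarrow{\sigma,[0,1)}p$.
- Add $u\xrightarrow{b}f$ and $p\xrightarrow{d,[1,1]}f$. Add $e$-transitions to $f$ from $\top$ and from the accepting locations of $\mathcal A$.

Call a word $\omega$ of duration $T$ a *witness* if it satisfies three conditions:

- it is over $\Sigma\cup\{\circ\}$;
- for each event at a time $t\le T-1$, it has an event at time $t+1$;
- $\mathcal A$ rejects the word obtained by deleting its $\circ$-events and keeping the times of the others.

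By construction, $\omega$ is a witness exactly when $\omega^{-1}\mathcal L(\mathcal A')$ contains $(b,0)$ but not $(e,0)$. For a witness,

$$\Theta_d(\omega^{-1}\mathcal L(\mathcal A'))=\{t+1-T\mid t\text{ is an event time in }(T-1,T]\}.$$

This set has as many different fractional parts as the set of all event times of $\omega$.

If $\mathcal A$ is not universal, inserting $\circ$-events into a rejected word gives a witness. Put $c=G(|\mathcal A'|)$ and apply Lemma 2.2(1) to the residual of this witness. One member of the union contains $(b,0)$ and not $(e,0)$, so it is itself the residual of a witness. By Lemma 2.2(2), the event times of that witness have at most $c$ fractional parts.

Applying a warp to the event times does not affect acceptance. Hence $\mathcal A$, if not universal, rejects a word whose delays are multiples of $1/(c+1)$. On such words $\mathcal A$ acts as a finite automaton with $|Q|(\kappa(c+1)+2)$ states and $|\Sigma|(\kappa(c+1)+2)$ letters. The subset construction then decides universality in multiply recursive time, contrary to (F2). □

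## 4 REAL-TIME AUTOMATA WITH ONE MISSING RESET

The previous proof uses many non-resetting transitions. We now allow a single one, a self-loop. A run waiting in this loop remembers nothing except its clock value. The difficulty is to keep several counters apart using such indistinguishable runs. We separate the counters by long delays, which an NRTA can see.

### 4.1 Counter programs

A *program* has counters $C_1,\dots,C_k$, where $k\ge2$, and a finite control graph with an initial instruction and a halting instruction. The halting instruction has no outgoing edge. Every other instruction has either one outgoing edge labelled $\mathrm{inc}_j$, or two labelled $\mathrm{zero}_j$ and $\mathrm{dec}_j$.

A *gainy run* is a path from the initial instruction, with a vector in $\mathbb N^k$ at each position. Consecutive vectors $v,v'$ must satisfy

$$\mathrm{inc}_j:\ v'\ge v+\mathbf 1_j,\qquad \mathrm{dec}_j:\ v'\ge v-\mathbf 1_j,\qquad \mathrm{zero}_j:\ v_j=0\text{ and }v'\ge v,$$

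where $\mathbf 1_j$ is the $j$-th unit vector. A step is *exact* if equality holds. The exact run from a given vector is the usual deterministic computation. We write $|v|$ for the sum of the entries of $v$.

Define $\mathrm{Ack}_0(x)=x+1$ and $\mathrm{Ack}_i(x)=\mathrm{Ack}_{i-1}^{\,x+1}(1)$, where the exponent denotes iteration. These functions are increasing and exceed their arguments.

**Lemma 4.1.** *For every $n\ge1$ there is a program with $n+1$ counters and $O(n)$ instructions whose exact run from zero halts, and whose halting gainy runs all end with $|v|\ge\mathrm{Ack}_n(n)$.*

*Proof.* Write $C=C_{n+1}$. Let $P_0$ increment $C$, and for $1\le i\le n$ let $P_i$ be

```
while C ≠ 0:    decrement C;    increment C_i
increment C;    increment C_i
while C_i ≠ 0:  decrement C_i;  run P_(i-1)
```

Since $P_{i-1}$ has no instruction on $C_i$, exact executions terminate by induction.

We claim that a terminating gainy execution of $P_i$ starting with $C\ge x$ ends with $C\ge\mathrm{Ack}_i(x)$. This is clear for $i=0$. For $i\ge1$, the first loop runs at least $x$ times. The second loop therefore starts with $C\ge1$ and $C_i\ge x+1$, and it executes $P_{i-1}$ at least $x+1$ times. The claim follows by induction.

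The required program increments $C$ exactly $n$ times, runs $P_n$ and halts. □

### 4.2 Simulating a program with one self-loop

Fix a program $P$ with $k$ counters, and put $K=4k+1$. We use one action $a$. A *pulse* with delay $\tau>0$ is one of the words

$$\textit{drop}:(a,\tau),\qquad \textit{keep}:(a,\tau)(a,0),\qquad \textit{new}:(a,\tau)(a,0)(a,0).$$

Keep and new pulses are *emitting*. Keep and drop pulses are *absorbing*.

Let $\omega$ be a sequence of pulses of duration $T$, and let $S\subseteq[0,1)$ be finite. The *emission times* are the times of the emitting pulses together with the numbers $-x$ for $x\in S$. We call $\omega$ *punctual from $S$* if, for every emission time $t$ with $t+K\le T$, there is an absorbing pulse at time $t+K$.

The *checker* has locations $u,p,p_1,p_2,\top$ and the transitions

$$u\xrightarrow{a}u,\qquad u\xrightarrow{a,[0,0]}p,\qquad p\xrightarrow{a,(K,\infty)}\top,\qquad \top\xrightarrow{a}\top,$$

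$$p\xrightarrow{a,[K,K]}p_1\xrightarrow{a,[0,0]}p_2\xrightarrow{a,[0,0]}\top.$$

It also has one non-resetting transition, the loop $p\xrightarrow{a,[0,K)}p$.

**Lemma 4.2.** *Start the checker in $(u,0)$ and in $(p,x)$ for all $x\in S$, and let it read a sequence $\omega$ of pulses of duration $T$. It reaches $\top$ if and only if $\omega$ is not punctual from $S$. Its final clock values at $p$ are the numbers $T-t<K$, where $t$ is an emission time.*

*Proof.* The checker can move from $u$ to $p$ exactly during emitting pulses. A run at $p$ stays there until the first event at which its clock is at least $K$. This event begins a pulse. If the clock exceeds $K$, the required pulse is missing and the run enters $\top$. If the clock equals $K$, the run reaches $\top$ exactly when the pulse is new, that is, not absorbing. □

We next describe the format of computations. A *segment* is a sequence of at least two pulses in which every pulse after the first has its delay in $(0,1]$. Its first and last pulses are keep pulses, and the others are called *inner*.

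A *round* consists of $k$ segments. The first segment begins with delay $4$, and each other segment begins with delay $3$. We use the following types of round.

- An *idle* round has only keep pulses.
- A $\mathrm{zero}_j$ round is an idle round whose $j$-th segment has no inner pulse.
- In an $\mathrm{inc}_j$ round, the second pulse of segment $j$ is new, and all other pulses are keep.
- In a $\mathrm{dec}_j$ round, the second pulse of segment $j$ is a drop, and all other pulses are keep.

*Definition 4.3 (Well-formed and valid words).* A word is *well formed* if it consists of two idle rounds, then rounds whose types label a path of $P$ from the initial to the halting instruction, and then one more idle round. It is *valid from $S$* if it is also punctual from $S$.

The well-formed words are recognized by a complete deterministic real-time automaton $\mathcal D$ with $O(k|P|)$ locations and transitions, where $|P|$ counts instructions. It stores the current instruction or idle round, the segment number, and a bounded amount of information about the current round and pulse. We write $q_{\mathcal D}$ for its initial location and call its accepting locations *final*.

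**Lemma 4.4 (Completeness).** *If the exact run of $P$ from $(0,\dots,0,|S\setminus\{0\}|)$ halts, then some word is valid from $S$.*

*Proof.* Number the rounds from $0$. Let segment $j$ of round $r$ have its first pulse at time $rK+4j$ and its last at time $rK+4j+1$. In round $0$, place inner keep pulses at the times $K-x$ for $x\in S\setminus\{0\}$. They lie in segment $k$. If $0\in S$, its requirement is met by the last pulse of that round.

In each later round, place a keep pulse $K$ time units after every emitting pulse of the preceding round. For a $\mathrm{dec}_j$ step of the exact run, turn the first inner pulse of segment $j$ into a drop. For an $\mathrm{inc}_j$ step, insert a new pulse between the first two pulses of segment $j$.

The number of emitting inner pulses in segment $j$ then follows the value of $C_j$. So every round has the required type, and the word is punctual. □

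**Lemma 4.5 (Soundness).** *Let $\omega$ be valid from $S$. Then $P$ has a halting gainy run from some $v$ to some $v'$ such that $|v|\ge|S|-2k$, and the checker of Lemma 4.2 ends with at least $|v'|$ different configurations at $p$.*

*Proof.* Number the rounds $0,\dots,m$, and let round $r$ occupy the time interval $(s_r,s_{r+1}]$, with $s_0=0$. A *gap* is the open interval spanned by a delay of $3$ (a short gap) or $4$ (a long gap).

*Gaps come from gaps.* Let $J$ be a gap with $J-K\subseteq(0,\infty)$. Since $J$ contains no pulse, punctuality shows that $J-K$ contains no emitting pulse. Drops are inner and never adjacent. Hence the emitting pulses cut $[0,s_{m+1}]$ into gaps and intervals of length at most $2$. As $J$ has length at least $3$, the interval $J-K$ lies inside a gap.

*Rounds are aligned.* Each round lasts more than $3k+1$, so two rounds last more than $K$. For $2\le r\le m$, the long gap $(s_r,s_r+4)$ shifted by $-K$ must therefore be the long gap of round $r-1$. Thus

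$$s_r=s_{r-1}+K\qquad(2\le r\le m).$$

Let $2\le r\le m-1$. The $k-1$ short gaps of round $r$, shifted by $-K$, lie in $(s_{r-1}+4,s_r)$. Each lies inside a gap, so they are the $k-1$ short gaps of round $r-1$, in order. Consequently, the first and last pulses of segment $j$ in round $r$ occur exactly $K$ after those of segment $j$ in round $r-1$.

*The run.* Let $v^r_j$ and $\beta^r_j$ count the emitting and the absorbing inner pulses, respectively, in segment $j$ of round $r$. Alignment and punctuality give $\beta^r_j\ge v^{r-1}_j$ for $2\le r\le m-1$.

The difference $v^r_j-\beta^r_j$ is $1$ in an $\mathrm{inc}_j$ round, $-1$ in a $\mathrm{dec}_j$ round, and $0$ otherwise. In a $\mathrm{zero}_j$ round we have $\beta^r_j=0$, so $v^{r-1}_j=0$. Hence $v^1,\dots,v^{m-1}$ is a halting gainy run.

*The two counts.* Let $x\in S$. Rounds $0$ and $1$ are idle, so the numbers $-x+K,-x+2K,\dots$ are times of keep pulses as long as they are at most $s_2$. Exactly one of them lies in $(s_1,s_2]$, and different $x$ give different pulses. At most $2k$ of these pulses are not inner. Thus $|v^1|\ge|S|-2k$.

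Finally, let $t$ be the time of an emitting pulse in round $m-1$. Round $m$ is idle, so the last term of $t,t+K,\dots$ not exceeding $s_{m+1}$ is an emission time. It gives a final configuration at $p$. Different choices of $t$ are different modulo $K$, so there are at least $|v^{m-1}|$ such configurations. □

### 4.3 The lower bound

**Theorem 4.6 (One missing reset).** *For every $n\ge1$ there is a one-clock automaton $\mathcal A_n$ with one action, $O(n^2)$ locations and transitions, largest constant $4n+7$, and exactly one non-resetting transition, such that*

$$\mathrm{rc}(\mathcal L(\mathcal A_n))\ge\frac{\mathrm{Ack}_n(n)}{4n+5}.$$

*Moreover, every residual timed automaton for this language has a reachable configuration all of whose characterizing words have length at least $\mathrm{Ack}_n(n)$.*

*Proof.* Use the program of Lemma 4.1, so that $K=4n+5$. Let $\mathcal A_n$ be the disjoint union of the checker and $\mathcal D$, with initial locations $u$ and $q_{\mathcal D}$. Add a location $f$, make it the only accepting one, and add

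$$p\xrightarrow{a,[K,K]}f,\qquad \top\xrightarrow{a,[K+1,K+1]}f,\qquad q\xrightarrow{a,[K+2,K+2]}f\quad(q\text{ final in }\mathcal D).$$

For a word $\omega$, put $\Theta(\omega)=\Theta_a(\omega^{-1}\mathcal L(\mathcal A_n))$. This set is finite. Its elements in $(0,K]$ are the numbers $K-x$ with $(p,x)\in X(\omega)$. By Lemma 4.2, $\omega$ is valid from $\emptyset$ exactly when $K+2\in\Theta(\omega)$ and $K+1\notin\Theta(\omega)$.

By Lemma 4.4 there is a valid word $\omega$. Let $\mathcal H$ be a residual automaton equivalent to $\mathcal A_n$. By Lemma 2.2(1), it has a reachable configuration $\gamma$ with

$$(a,K+2)\in\mathcal L(\gamma)\subseteq\omega^{-1}\mathcal L(\mathcal A_n).$$

Every characterizing word $\omega'$ of $\gamma$ is then valid. By Lemmas 4.5 and 4.1, $X(\omega')$ has at least $\mathrm{Ack}_n(n)$ configurations at $p$. Each event creates at most one such configuration, so $|\omega'|\ge\mathrm{Ack}_n(n)$.

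The interval $(0,K]$ contains only $K$ numbers with any given fractional part. Hence $\Theta(\omega')$ has at least $\mathrm{Ack}_n(n)/K$ fractional parts, and Lemma 2.2(2) completes the proof. □

## 5 A FIXED NUMBER OF CLOCKS

One could try to avoid these bounds by considering only languages with small $\mathrm{rc}$. We show that such languages cannot be effectively singled out. The automata in this section have several actions and several non-resetting transitions. We reduce from the halting problem for two-counter programs started at zero [15].

**Lemma 5.1.** *From a two-counter program $M$ one can compute a four-counter program $P$ with the following properties.*

1. *If $M$ does not halt, the exact run of $P$ halts from every vector.*
2. *If $M$ halts after $N_0$ steps, no gainy run of $P$ from a vector with $|v|>N_0$ halts.*

*Proof.* The program repeats the following *phase*.

(a) Test $C_1,\dots,C_4$ in turn. At the first $\mathrm{dec}$ edge taken, go to (b). If all four $\mathrm{zero}$ edges are taken, halt.

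(b) Transfer $C_1$, $C_2$ and $C_4$ into $C_3$, one unit at a time.

(c) Simulate $M$ from its initial instruction on $C_1,C_2$. If $M$ is at its halting instruction, loop forever. Otherwise test $C_3$, and end the phase if it is zero. If it is not, decrement $C_3$ and execute one step of $M$. Then increment $C_4$ zero times after an $\mathrm{inc}$ edge, once after a $\mathrm{zero}$ edge, or twice after a $\mathrm{dec}$ edge, and continue the simulation.

The labels of a completed phase have total effect $-1$ on the counter sum. So the sum falls by at most one per phase, and it falls only if every step of the phase is exact.

An exact phase starting with sum $s\ge1$ simulates up to $s-1$ steps of $M$ from zero. If $M$ does not halt, each such phase is completed, which proves the first claim.

If $M$ halts after $N_0$ steps, no exact phase starting with $s>N_0$ is completed. A sum above $N_0$ at the start of a phase therefore stays above $N_0$ at the start of every later phase. But halting in (a) requires the phase to start with sum zero. □

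**Theorem 5.2 (Undecidability).** *For every fixed $c\ge1$, it is undecidable whether a given one-clock automaton $\mathcal B$ satisfies $\mathrm{rc}(\mathcal L(\mathcal B))\le c$. It is also undecidable whether a given one-clock automaton is residual.*

*Proof.* Given $M$, take the program $P$ of Lemma 5.1. We construct $\mathcal B$ so that one particular language $\mathcal T$ is a residual when $M$ halts, and so that $c$ clocks suffice only in that case.

*The core.* Take the checker and $\mathcal D$ for $P$, and add locations $f,g,h,o,z$. Only $f$ is accepting. Add the following transitions.

- A $b$-transition to $f$ from $\top$ and from each non-final location of $\mathcal D$.
- An $e$-transition to $f$ from $g$, from each location of $\mathcal D$, and from each checker location other than $p$. Also add $p\xrightarrow{e,[1,\infty)}f$.
- From $h$, a copy of every $a$- and $b$-transition leaving $u$ or $q_{\mathcal D}$, and $h\xrightarrow{e,(0,\infty)}f$.
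- $o\xrightarrow{a}\top$, $\;o\xrightarrow{b}f$ and $o\xrightarrow{e,(0,\infty)}f$.
- $g\xrightarrow{a,(0,1)}g$, $\;g\xrightarrow{a,(0,1)}p$ and $g\xrightarrow{a,[0,0]}h$.
- $z\xrightarrow{d,[c,c]}f$.

The language $\mathcal T=\mathcal L(o,0)$ consists of all timed words with action sequence in $a^*(b+e)$, except $(e,0)$. For finite $S\subseteq[0,1)$, let $Y_S=\{(h,0)\}\cup\{(p,x)\mid x\in S\}$. Lemma 4.2 gives

$$\mathcal L(Y_S)=\mathcal T\setminus\{\omega(b,\tau)\mid\omega\text{ is valid from }S,\ \tau\ge0\}.\tag{2}$$

*The automaton $\mathcal B$.* Add a unique initial location $\iota$ and a new action $\alpha_q$ for each core location $q$. For $q\ne o$, add a non-resetting transition $\iota\xrightarrow{\alpha_q}q$. The action $\alpha_o$ is not used.

Finally, add the following paths from $\iota$. Each consists of $c$ transitions on $d$ and has its own inner locations.

- One path leads to $o$. All its transitions have guard $(0,1)$ and reset the clock.
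- For each $0\le i\le c$, one path leads to $z$. It has trivial guards and resets on exactly its first $i$ transitions.

Write $\mathcal L=\mathcal L(\mathcal B)$. If $\omega=(d,\tau_1)\cdots(d,\tau_c)$ with all $\tau_i\in(0,1)$, then

$$\omega^{-1}\mathcal L=\mathcal T\cup\{(d,\,c-\tau_{i+1}-\dots-\tau_c)\mid0\le i\le c\}.\tag{3}$$

*Suppose that $M$ halts after $N_0$ steps.* Choose $N>N_0+8$. The word $(\alpha_g,0)(a,1/N)^N(a,0)$ reaches $Y_S$ with $S=\{0,1/N,\dots,(N-1)/N\}$. By Lemmas 4.5 and 5.1, no word is valid from $S$. So (2) shows that $\mathcal T$ is a residual of $\mathcal L$. The location $o$ is reached only with clock zero, and each core configuration $(q,x)$ with $q\ne o$ has the characterizing word $(\alpha_q,x)$. For $c=1$ the paths have no inner locations, so $\mathcal B$ itself is residual.

For general $c$, use clocks $y_0,\dots,y_{c-1}$ and let the core use $y_0$. Replace the paths by a deterministic part that reads the first $c-1$ actions $d$. It resets $y_i$ at the $i$-th event and remembers whether all delays were in $(0,1)$. On the $c$-th action $d$, it can make any of these moves:

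- to $o$, resetting $y_0$, provided all $c$ delays were in $(0,1)$;
- to $z$, resetting $y_0$;
- to a copy of $z$ that tests $y_i$, for any $0\le i<c$, without resetting.

The language is unchanged. A reachable configuration of the deterministic part is the only configuration reached by the word leading to it, so its language is a residual. A configuration at a copy of $z$ has the language of a configuration at $z$. The new automaton is therefore residual, and $\mathrm{rc}(\mathcal L)\le c$.

*Suppose that $M$ does not halt.* Assume for a contradiction that a residual automaton $\mathcal H$ with $c$ clocks recognizes $\mathcal L$. Let $\mathcal R$ be the residual (3) for $\tau_1=\dots=\tau_c=1/(c+1)$. Then $\Theta_d(\mathcal R)$ has $c+1$ elements, with different fractional parts. By Lemma 2.2(1), $\mathcal R$ is a finite union of residuals $\omega_j^{-1}\mathcal L$, each the language of a configuration of $\mathcal H$. We examine the sets $X_{\mathcal B}(\omega_j)$.

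- None contains a configuration at $o$. Otherwise $\Theta_d(\omega_j^{-1}\mathcal L)$ would have $c+1$ elements by (3). It would then equal $\Theta_d(\mathcal R)$, contrary to Lemma 2.2(2).
- None contains a configuration at $\iota$ or at an inner location of a path. Otherwise $\omega_j$ would consist of fewer than $c$ actions $d$. Its residual would contain a word with at least two actions $d$, and $\mathcal R$ has no such word.
- None contains a configuration accepting the empty word or $(e,0)$, since $\mathcal R$ contains neither.

The only configurations left are $(h,0)$, the configurations $(p,x)$ with $x<1$, and configurations at $z$. Those at $z$ accept no word of $\mathcal T$. Hence $\mathcal T\subseteq\mathcal L(Y_S)$ for some finite $S\subseteq[0,1)$. But Lemmas 5.1 and 4.4 give a word valid from $S$, which contradicts (2).

Thus $\mathrm{rc}(\mathcal L)\le c$ exactly when $M$ halts. For $c=1$, this is also exactly when $\mathcal B$ is residual. □

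## 6 CONSEQUENCES FOR LEARNING

Without a residuality requirement, a learner can submit all one-clock automata in order of size. It then finds a target $\mathcal A$ after $2^{O(|\mathcal A|)}$ equivalence queries. Requiring residuality makes the task much harder than this exhaustive search.

**Corollary 6.1.** *A learner that outputs residual timed automata cannot learn all one-clock automata in time multiply recursive in the size of the target. It cannot run in primitive recursive time even on targets with one action and one non-resetting transition.*

*Proof.* By Theorems 3.4 and 4.6, the output alone is too large. □

The second part of Theorem 4.6 also concerns observation tables. A prefix-closed table containing a characterizing word for the configuration found there has at least $\mathrm{Ack}_n(n)$ rows.

We now suppose that the target is itself a residual one-clock automaton, so that output size is no obstacle. All words exchanged have rational delays, and a learning run ends when an equivalence query is answered positively. A *residual learner* is a deterministic algorithm that, for every such target and every correct teacher, submits only residual one-clock automata and eventually succeeds.

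A *computable teacher* is an algorithm that answers queries correctly when given any one-clock automaton as the target. By (F1) such teachers exist, including ones that return shortest counterexamples.

**Theorem 6.2 (No computable query bound).** *Residual learners exist. However, for every residual learner and every computable teacher, there is no computable function $G$ such that the learner asks at most $G(|\mathcal A|)$ queries in total on each residual one-clock target $\mathcal A$.*

*Proof.* For existence, it suffices to show that the residual one-clock automata can be enumerated, since the learner can then submit them in turn.

Warps preserve equalities $\mathcal L(X)=\mathcal L(\gamma)$. To see this, extend $\phi$ to $\mathbb R$ by $\phi(t+1)=\phi(t)+1$ and apply $t\mapsto-\phi(-t)$ to the times of future events. By Lemma 3.1, it is therefore enough to check one rational configuration for each reachable pair of a location and a region, and to search for characterizing words with rational delays. The finitely many reachable pairs are computable from the region graph.

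Each candidate word can be checked using (F1). A nonzero initial clock value is simulated by a copy of the automaton with shifted guards, used until the first reset, and rational constants are removed by scaling. Residuality is thus semi-decidable, which gives the enumeration.

For the lower bound, suppose that $G$ exists. Given $M$, construct $\mathcal B$ as in Theorem 5.2 with $c=1$. For $N\in\mathbb N$, obtain $\mathcal B_N$ by adding $\iota\xrightarrow{\alpha_o,[N,N]}o$. This automaton is residual whether or not $M$ halts. Its language differs from $\mathcal L(\mathcal B)$ only on words beginning with $(\alpha_o,N)$.

Run the learner against the teacher for $\mathcal B$. A finite dialogue without a positive equivalence answer mentions only finitely many words. It is therefore also a correct dialogue for $\mathcal B_N$ when $N$ is large. After any such dialogue the learner must produce another query, and any hypothesis it submits must be residual.

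We can thus simulate the run until it succeeds or $G(|\mathcal B|)$ queries have been answered. If $M$ halts, then $\mathcal B$ is residual and the run succeeds within this bound. Conversely, if the run succeeds, its last hypothesis is a residual one-clock automaton for $\mathcal L(\mathcal B)$, so $M$ halts. This decides the halting problem, a contradiction. □

## 7 CONCLUSION AND DISCUSSION

The existence of residual automata extends from real-time languages to all one-clock languages, but their manageable size does not. An NRTA needs one clock in residual form, whereas omitting a single reset can force an Ackermannian number. For general one-clock automata the worst case is hyper-Ackermannian, and the minimum is not computable. The reduction to residual automata used in [3] therefore has no extension to one-clock automata that is efficient in the size of the target.

These bounds concern learners that produce residual automata, and they do not apply to other representations. The query bounds in [3] are stated in terms of a minimal deterministic automaton, which need not exist here, and the length of counterexamples. Theorem 6.2 does not exclude a computable bound that also depends on counterexample length. It shows that, under such a bound, the counterexamples themselves would have no computable length bound in the size of the target.

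Our simulation uses zero delays and equality guards, both allowed in [3]. We leave open whether Theorem 4.6 holds without them, and whether one missing reset can force more than an Ackermannian number of clocks.
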